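# Counting the Inflection Points of Transformed Mixture Densities

Claude

*Autonomous unpublished manuscript*

**Abstract** Transformed density rejection can handle densities that are not $T$-concave, provided that the user knows how many inflection points the transformed density has. We prove a rule of Descartes type for this number. It holds for the logarithm and for all transformations $T_c(x)=-x^c$ with $c<0$. A transformed mixture of $k$ normal densities has at most $4k-4$ inflection points, and at most $2k-2$ if the variances are equal. Both bounds are attained for each of these transformations, and both remain valid for negative weights. The rule also covers Gram–Charlier densities, gamma mixtures whose shapes are at least 2 and differ by integers, and certain posterior densities with mixture priors. For a nonconstant real polynomial $p$ it gives a short proof of the Hawaii conjecture (Tyaglov's theorem) and extends it from $p'^2-pp''$ to $\kappa p'^2-pp''$ for all $\kappa\ge1$. The main tool is a nonlinear version of the variation diminishing property of totally nonnegative matrices.

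**Keywords** Nonuniform random variate generation · transformed density rejection · inflection points · mixtures · total positivity

**Mathematics Subject Classification (2020)** 65C10 · 60E05 · 15B48 · 26C10

## 1 Introduction

Automatic rejection algorithms build hat and squeeze functions from information about the shape of the target density $f$. Gilks and Wild (1992) assume that $\log f$ is concave. Hörmann (1995) replaces the logarithm by a family of transformations $T_c$, of which we use

$$T_0(x)=\log x,\qquad T_c(x)=-x^c\quad(c<0).$$

This range includes the two usual choices, $c=0$ and $c=-1/2$. Evans and Swartz (1998) allow $\tilde f=T_c\circ f$ to have inflection points at known positions. Botts, Hörmann and Leydold (2013) only need a partition of the domain with at most one inflection point in each interval.

The last method depends on the user having found all inflection points, since a missed one may invalidate the hat. Botts et al (2013) suggest reading their number from a plot, and they treat each of their examples by a separate calculation. A rule that bounds this number from the form of $f$ would play the part that Descartes' rule of signs plays in root finding.

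Such rules exist for equations that are linear in $f$. Silverman (1981) used total positivity to control the modes of normal mixtures with equal variances. Kalai, Moitra and Valiant (2010) bounded the zeros of a linear combination of normal densities by adding the components in order of decreasing variance. The inflection points of $\tilde f$, however, solve the quadratic equation

$$ff''-(1-c)f'^2=0. \tag{1}$$

For a mixture of $k$ components its left-hand side has $k(k+1)/2$ terms, so the linear rules give bounds of order $k^2$. For $c=0$, two-component mixtures have been analysed in reliability theory (Gupta and Warren 2001; Block, Li and Savits 2005). We know of no bound of smaller order for general $k$.

Equation (1) is difficult even for a polynomial. Craven, Csordas and Smith (1987) conjectured that $(p'/p)'$ has no more real zeros than the real polynomial $p$ has nonreal zeros. This became known as the Hawaii conjecture and was proved by Tyaglov (2011). Tyaglov and Atia (2021) proposed extensions to other values of $c$.

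In this paper we prove one inequality that covers both situations for all $c\le0$. It determines the maximal number of inflection points of a transformed normal mixture. It also applies to mixtures with negative weights, for which the composition method is not available (see Robert and Stoehr 2024). Section 2 derives the rule, Section 3 relates it to the choice of starting intervals, and Section 4 contains examples.

## 2 The Counting Rule

Throughout, $c\le0$ and $J$ is an open interval. Wherever $f\neq0$ we put

$$s=f'/f,\qquad D_c=s'+cs^2=\frac{ff''-(1-c)f'^2}{f^2}.$$

The second derivative of $T_c\circ|f|$ equals $D_c$ for $c=0$ and $|c|\,|f|^cD_c$ for $c<0$. Let $Z(f)$ be the number of zeros of $f$ in $J$, and let $I_c(f)$ be the number of zeros of $D_c$ in $\{x\in J: f(x)\ne0\}$. Both are counted with multiplicity. Every inflection point is thus counted in $I_c(f)$.

Section 2.1 describes the functions to which the rule applies. Section 2.2 proves a rule for finite sequences, and Sections 2.3 and 2.4 transfer it to functions. Section 2.5 treats normal mixtures and polynomials.

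### 2.1 Conditions

We write $L\nu(x)=\int e^{\theta x}\,\nu(d\theta)$ for the two-sided Laplace transform of a measure or a density. We consider functions on $J$ of the form

$$f(x)=u(x)\left[\sum_{i=1}^{r}P_i(x)e^{\theta_ix}+\sum_{j=1}^{m}w_je^{\beta_jx}\psi_j(x)\right]. \tag{2}$$

Here $r\ge1$, $m\ge0$, the $P_i$ are nonzero real polynomials, the $\theta_i$ are distinct real numbers, and the $w_j,\beta_j$ are real. We put $n=\sum_i\deg P_i$. The function $f$ need not be positive or integrable.

**Condition 1** We have $1/u=L\nu<\infty$ on $J$, where $\nu$ is a point mass or a nonzero measure with a log-concave density.

**Condition 2** With $\psi_0=1$, each quotient $\psi_j/\psi_{j-1}$ is a finite, possibly empty, product of factors $e^{-\lambda x^2/2}$ with $\lambda>0$ and factors $|x-a|$ with real $a\notin J$.

**Condition 3** The left-hand side of (1) does not vanish identically.

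Table 1 lists functions $u$ that satisfy Condition 1. The condition is preserved by affine changes of variable. It is also preserved by products, because convolution preserves log-concavity (Prékopa 1973). Since $f$ is analytic, Condition 3 implies that all zeros under consideration have finite multiplicity.

**Table 1** Functions that satisfy Condition 1

| $u(x)$ | $J$ | density of $\nu$, up to a constant |
|---|---|---|
| $1$ | $\mathbb R$ | point mass at $0$ |
| $e^{-x^2/(2\sigma^2)}$ | $\mathbb R$ | $e^{-\sigma^2\theta^2/2}$ |
| $x^b$, $b\ge1$ | $(0,\infty)$ | $(-\theta)^{b-1}$ for $\theta<0$ |
| $(1-x)^b$, $b\ge1$ | $(-\infty,1)$ | $\theta^{b-1}e^{-\theta}$ for $\theta>0$ |
| $1/\Gamma(x)$ | $(0,\infty)$ | $\exp(-e^\theta)$ |

### 2.2 A rule for sequences

A matrix is *totally nonnegative* if all its minors are nonnegative. Multiplication by such a matrix does not increase the number of sign changes of a vector (Schoenberg 1930). Carnicer, Goodman and Peña (1995) extended this property to sign changes of consecutive minors, which measure convexity relative to a linear space of comparison vectors. We need convexity relative to a nonlinear family, in the spirit of Beckenbach (1937), and we must allow the vector to change sign. Our proof uses the corner cutting technique of geometric design (Goodman and Micchelli 1988).

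For a finite real sequence $d$, form the word of signs of its successive differences and omit the zeros. Let $\rho(d)$ be the number of maximal runs of plus signs in this word. Then:

- (R1) Deleting a term does not increase $\rho$.
- (R2) Repeating a term, or inserting between two neighbours a value that lies between them, does not change $\rho$.
- (R3) Inserting an arbitrary term increases $\rho$ by at most 1.
- (R4) For sequences $d,d'$ and a single term $e$, we have $|\rho(d,e,d')-\rho(d)-\rho(d')|\le1$.

Indeed, in (R1) the new word is a subsequence of the old one, and in (R2) at most one sign is doubled. In (R3) the word receives at most one sign, or one adjacent pair of opposite signs. In (R4) the two words are joined with at most two signs between them.

An *array* $(y,G)$ consists of a real column vector $y$ and a matrix $G$ with the same number of rows and $M\ge0$ columns. We require that $G$ has positive entries and that

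$$G_{i+1,b}/G_{i,b}\ \text{ is nondecreasing in } b\ \text{ for every } i. \tag{3}$$

We give the number $0$ a plus sign. A *block* is a maximal set of consecutive rows on which $y$ has constant sign. If rows $i$ and $i+1$ belong to the same block, let

$$d_i=\#\left\{b:\ \frac{|y_{i+1}|}{G_{i+1,b}}>\frac{|y_i|}{G_{i,b}}\right\}.$$

By (3), the columns counted are exactly $1,\dots,d_i$. Thus $d_i$ ranks the growth of $|y|$ among the growth rates of the columns, and a rise in $d$ is a discrete form of convexity.

Each block has its own sequence $(d_i)$. Let $R$ be the sum of the values of $\rho$ for these sequences, and let $V$ be the number of sign changes of $y$. Define

$$\Phi(y,G)=2R+V.$$

**Lemma 1**

*(a) Deleting a row of an array does not increase $\Phi$.*

*(b) Inserting between two adjacent rows a linear combination of them with positive coefficients does not change $\Phi$.*

*(c) Changing one entry of $y$ increases $\Phi$ by at most 4.*

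*Proof* (a) Property (3) is clearly preserved. Suppose first that the deleted row $i$ is interior to its block. Then $d_{i-1},d_i$ are replaced by one term $d^*$. A column counted in both old terms is counted in $d^*$, and a column counted in neither is not. So $d^*$ lies between $d_{i-1}$ and $d_i$, and (R2) and (R1) apply.

If the row is at one end of a block with at least two rows, one term disappears and $V$ is unchanged.

If the row is a block by itself and has two neighbours, the neighbouring blocks merge. Then $V$ drops by 2, while $R$ grows by at most 1 by (R4). If it is a block by itself at an end of the array, $R$ is unchanged and $V$ does not grow.

(b) Let the new row be $p$ times row $i$ plus $q$ times row $i+1$, and put $t_b=G_{i+1,b}/G_{i,b}$. The two new ratios in (3) are $p+qt_b$ and $t_b/(p+qt_b)$, so (3) is preserved. For every column $b$, the quotient $y/G_{\cdot,b}$ in the new row is a convex combination, with positive coefficients, of the quotients in the two old rows.

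If the old rows lie in one block, it follows that $d_i$ is repeated, and (R2) applies. Otherwise the new row joins one of the two blocks, and $V$ is unchanged. In every column its quotient has strictly smaller absolute value than that of its neighbour in this block. Hence either a term $0$ is appended to the left block, or a term $M$ is put in front of the right block. Neither creates a plus sign.

(c) Delete the row, using (a), and put it back with the new entry. Suppose that it has two neighbours of equal sign. If the new entry has that sign too, one term is replaced by two, and $R$ grows by at most 2 by (R1) and (R3). If it has the other sign, the block is cut. Then $V$ grows by 2, and $R$ grows by at most 1 by (R4). In the remaining cases the row either adds one term to a block or forms a new block at an end of the array. Then $\Phi$ grows by at most 2. □

**Theorem 1** *If $(y,G)$ is an array and $A$ is a nonsingular totally nonnegative matrix, then $(Ay,AG)$ is an array and*

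$$\Phi(Ay,AG)\le\Phi(y,G).$$

*Proof* By the theorem of Whitney (1952) and Loewner (1955), $A$ is a product of positive diagonal matrices and of matrices that add a positive multiple of one row to an adjacent row. A diagonal factor changes neither (3) nor $\Phi$. Each other factor is an insertion as in Lemma 1(b), followed by the deletion of the row that is being replaced. □

### 2.3 Comparison functions and multiple zeros

The columns of $G$ will represent the back-transformed tangents of $\tilde f$, from which transformed density rejection builds its hats. For $c\le0$ these functions are Laplace transforms of positive measures.

Let $\mathcal M_0$ be the set of unit point masses $\delta_b$, $b\in\mathbb R$, ordered by $b$. For $c<0$ put $\alpha=-1/c$. Let $\gamma_a^+$ and $\gamma_a^-$ be the measures with density $|\theta|^{\alpha-1}e^{-a\theta}/\Gamma(\alpha)$ on $\theta>0$ and on $\theta<0$, respectively. Then

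$$L\gamma_a^+(x)=(a-x)^{-\alpha}\quad(x<a),\qquad L\gamma_a^-(x)=(x-a)^{-\alpha}\quad(x>a).$$

Let $\mathcal M_c$ consist of these measures, for all real $a$, and of $\delta_0$. We order it by listing first the $\gamma_a^-$ by decreasing $a$, then $\delta_0$, and then the $\gamma_a^+$ by decreasing $a$.

**Lemma 2**

*(a) Suppose that $f(x_0)\ne0$ and that $D_c$ has a zero of multiplicity $\mu$ at $x_0$. Then there are $\gamma\in\mathcal M_c$ and $C\neq0$ such that $L\gamma$ is finite near $x_0$ and $f-C\,L\gamma$ has a zero of multiplicity $\mu+2$ at $x_0$.*

*(b) Let $v$ be positive and log-concave, and let $\gamma$ precede $\gamma'$ in $\mathcal M_c$. If $v*\gamma$ and $v*\gamma'$ are finite, then $(v*\gamma')/(v*\gamma)$ is nondecreasing.*

*Proof* (a) Put $s_0=s(x_0)$. If $c=0$ or $s_0=0$, take $\gamma=\delta_{s_0}$. Otherwise take $\gamma_a^\pm$ with $a=x_0+\alpha/s_0$ and with the sign of $s_0$. Choose $C$ so that $C\,L\gamma(x_0)=f(x_0)$. Then $T_c\circ|C\,L\gamma|$ is the tangent of $T_c\circ|f|$ at $x_0$. The difference of these two functions vanishes there to order exactly $\mu+2$, and $T_c$ is a diffeomorphism.

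(b) The measure $\pi(d\theta,d\theta')=\gamma(d\theta)\gamma'(d\theta')-\gamma'(d\theta)\gamma(d\theta')$ is nonnegative on $\{\theta<\theta'\}$. Indeed, either $d\gamma'/d\gamma$ is an increasing exponential function, or $\gamma$ is carried by a set lying to the left of a set that carries $\gamma'$. For $t<t'$, the difference $(v*\gamma)(t)\,(v*\gamma')(t')-(v*\gamma')(t)\,(v*\gamma)(t')$ equals

$$\iint_{\theta<\theta'}\big[v(t-\theta)v(t'-\theta')-v(t-\theta')v(t'-\theta)\big]\,\pi(d\theta,d\theta').$$

The bracket is nonnegative because $v$ is log-concave. □

To turn multiplicities into sign changes we run the heat equation backwards for a short time, a device that goes back to Sturm (1836). For a standard normal variable $Y$ and $\eta>0$, put

$$S_\eta E(x)=\mathbb E\big[E(x+\mathrm i\eta Y)\big].$$

In particular, $S_\eta$ maps $e^{\theta x}$ to $e^{\theta x-\eta^2\theta^2/2}$.

**Lemma 3** *Let $E$ be analytic and of at most polynomial growth in a vertical strip around the real point $x_0$, and real on the real axis. Suppose that $E$ has a zero of multiplicity $\mu$ at $x_0$. Then for all small $\eta$ there are $\mu+1$ increasing points, at distance $O(\eta)$ from $x_0$, at which $S_\eta E$ has strictly alternating signs.*

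*Proof* Write $E(z)=(z-x_0)^\mu E_1(z)$. For real $t$, dominated convergence gives

$$\eta^{-\mu}S_\eta E(x_0+\eta t)\to E_1(x_0)\,\mathbb E\big[(t+\mathrm iY)^\mu\big]\qquad(\eta\to0).$$

The expectation is the Hermite polynomial $\mathrm{He}_\mu(t)$, which has $\mu$ simple real zeros. Choose $\mu+1$ values of $t$ at which it alternates in sign. □

### 2.4 The bound

**Theorem 2** *Let $c\le0$, and let $f$ be of the form (2) and satisfy Conditions 1–3. Then*

$$I_c(f)+Z(f)\le B:=2(r-1)+4m+n. \tag{4}$$

*Proof* We construct an array that records the zeros of $f$ and $D_c$, and we obtain it by Theorem 1 from an array that records the coefficients in (2).

*Step 1: Normalization.* The reciprocal of each factor in Condition 2 is a Laplace transform $Lg$ on $J$. For $e^{-\lambda x^2/2}$, the function $g$ is the centred normal density with variance $\lambda$. For $|x-a|$ it is $e^{-a\theta}$, restricted to $\theta\ge0$ if $a\ge\sup J$ and to $\theta\le0$ if $a\le\inf J$. Hence

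$$1/\psi_j=Lg_1\cdots Lg_{q_j},\qquad 0\le q_1\le\dots\le q_m=q,$$

where $q=0$ if $m=0$. Put $p(x)=\sum_iP_i(x)e^{\theta_ix}$ and

$$F=\frac{f}{u\psi_m}=p\prod_{l=1}^qLg_l+\sum_{j=1}^mw_je^{\beta_jx}\prod_{l>q_j}Lg_l,\qquad H_\gamma=\frac{L\gamma}{u\psi_m}=L\gamma\,L\nu\prod_{l=1}^qLg_l. \tag{5}$$

The function $F$ is analytic and of at most polynomial growth in a vertical strip around each point of $J$. The same holds for $H_\gamma$ around each point of $J$ where $L\gamma$ is finite. At such points $S_\eta H_\gamma>0$, because $H_\gamma$ is the Laplace transform of a positive measure.

*Step 2: A lower bound for $\Phi$.* Take finitely many of the zeros counted in $I_c(f)+Z(f)$, and let $N$ be the sum of their multiplicities. It suffices to prove $N\le B$.

At each chosen zero of $f$, apply Lemma 3 to $F$. At each chosen zero of $D_c$, apply it to $F-CH_\gamma$, with $\gamma$ and $C$ from Lemma 2(a). This gives a cluster of points around each chosen zero. Fix $\eta$ so small that the clusters lie in disjoint subintervals of $J$. On each cluster of the second kind we also require that the corresponding $L\gamma$ is finite and that $S_\eta F$ has a constant nonzero sign. Let $\Xi$ be the set of all cluster points.

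Consider an array $(y,G)$ whose rows are indexed by $\Xi$ and whose columns are indexed by the distinct measures $\gamma$ just chosen, both in increasing order. Suppose that

$$y_\xi\approx S_\eta F(\xi)\quad(\xi\in\Xi),\qquad G_{\xi,\gamma}\approx S_\eta H_\gamma(\xi)\quad(\xi\text{ in a cluster belonging to }\gamma), \tag{6}$$

with errors so small that the finitely many strict inequalities above persist.

A zero of $f$ of multiplicity $\mu$ then contributes $\mu$ sign changes to $y$. For a zero of $D_c$ of multiplicity $\mu$, the cluster consists of $\mu+3$ consecutive rows of one block. On these rows $y_\xi/G_{\xi,\gamma}$ lies alternately above and below $C$. If $\gamma$ is column $b$, the corresponding $\mu+2$ terms $d_i$ are therefore alternately at least $b$ and less than $b$. The $\mu$ inner terms are strict local extrema.

Each strict local extremum marks one end of a run of plus signs, and each run has two ends. Consequently

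$$\Phi(y,G)\ge N. \tag{7}$$

It remains to find arrays that satisfy (6) with arbitrarily small errors and have $\Phi\le B$.

*Step 3: Removing the polynomials.* For small $\delta>0$, replace each $P_i(x)$ by $P_i\big((e^{\delta x}-1)/\delta\big)$. Replace $\nu$ in the last expression of (5) by its convolution $v$ with a centred normal density of variance $\delta$. The function $v$ is positive and log-concave. By dominated convergence, the right-hand sides of (6) change by $o(1)$ as $\delta\to0$.

If $P_i$ has degree $n_i$ and leading coefficient $a_i$, the coefficient of $e^{l\delta x}$ in its replacement is

$$a_i\,\delta^{-n_i}(-1)^{n_i-l}\binom{n_i}{l}(1+o(1)),\qquad 0\le l\le n_i.$$

For small $\delta$, the function $p$ is thus replaced by a sum of $r+n$ distinct exponentials. Their coefficients are nonzero and, ordered by exponent, have $V_0\ge n$ sign changes. Fix such a $\delta$.

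*Step 4: Discretization.* Let $W=\tau\mathbb Z\cap[-\Lambda,\Lambda]$ with $\tau$ small and $\Lambda$ large. Round the $r+n$ exponents and the $\beta_j$ to points of $W$. For small $\tau$ the $r+n$ exponents stay distinct.

Let $y^0$ be the vector indexed by $W$ that has the $r+n$ coefficients at their exponents and zeros elsewhere. Put $G^0_{\theta,\gamma}=\tau\,(v*\gamma)(\theta)$. These entries are finite: for some $x\in J$ we have $L\gamma(x)<\infty$, and the integrable log-concave function $e^{\theta x}v(\theta)$ is bounded. By Lemma 2(b), $(y^0,G^0)$ is an array.

Multiply this array successively by the matrices

$$A_l=\big(\tau g_l(\theta-\theta')\big)_{\theta,\theta'\in W},\qquad l=1,\dots,q.$$

For each $j$, add $w_j$ to the entry of the vector at $\beta_j$ once $q_j$ multiplications have been made. Finally multiply by

$$K=\big(e^{\theta\xi-\eta^2\theta^2/2}\big)_{\xi\in\Xi,\ \theta\in W}.$$

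We claim that the result satisfies (6) when first $\Lambda\to\infty$ and then $\tau\to0$. As $\Lambda\to\infty$, the sums for the entries in (6) converge absolutely. Since $K_{\xi,\theta}=\mathbb E[e^{\theta z}]$ with $z=\xi+\mathrm i\eta Y$, their limits are the expectations of the expressions (5) at $z$, as modified in Step 3, with the following changes. The exponents are rounded, each $Lg_l(z)$ is replaced by $\tau\sum_{\theta\in\tau\mathbb Z}e^{\theta z}g_l(\theta)$, and $L\gamma(z)Lv(z)$ is replaced by

$$\int e^{tz}\Big[\tau\sum_{\theta\in\tau\mathbb Z}e^{(\theta-t)z}v(\theta-t)\Big]\gamma(dt).$$

The functions $e^{\theta\xi}g_l(\theta)$ and $e^{\theta\xi}v(\theta)$ are bounded, unimodal and integrable. These Riemann sums therefore converge to $Lg_l(z)$ and $Lv(z)$ as $\tau\to0$, and they are bounded uniformly in $t$, $Y$ and $\tau\le1$. Dominated convergence proves the claim. Fix $\tau$ and $\Lambda$ accordingly, with $|W|\ge|\Xi|$.

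*Step 5: An upper bound for $\Phi$.* We fill the zeros of $y^0$ with small values. At $l$ lattice steps to the left of the first coefficient, put $\varepsilon^l$ times that coefficient. At every other empty position, put $\varepsilon^l$ times the nearest coefficient on its left, where $l$ is the number of steps from it. For small $\varepsilon>0$ the final array still satisfies (6).

For small $\varepsilon$ the initial array has $d_i=M$ on the pairs of adjacent rows up to the first coefficient. After that $d_i=0$, except on the $r+n-1$ pairs that end at one of the other coefficients. Of these pairs, $V_0$ are sign changes. Each of the others inserts one term into an otherwise nonincreasing sequence. By (R3), the initial array has

$$\Phi\le2(r+n-1-V_0)+V_0\le2(r-1)+n.$$

A square matrix $(e^{a_ib_j})$ with strictly increasing $a_i$ and $b_j$ is nonsingular and totally nonnegative, and so is a triangular matrix of ones (Karlin 1968). Up to positive diagonal factors, each $A_l$ is of one of these two types. So is $K$, once rows for additional points $\xi$ have been added to make it square. These rows can afterwards be deleted by Lemma 1(a).

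By Theorem 1, none of the multiplications increases $\Phi$. By Lemma 1(c), the $m$ additions increase it by at most $4m$. The final array thus has $\Phi\le B$, and (7) gives $N\le B$. □

*Remark 1* If all $P_i$ are constants and have $V_0$ sign changes when ordered by $\theta_i$, Step 5 shows that $B$ can be replaced by $B-V_0$.

*Remark 2* The bound does not extend to the transformations $x^c$ with $c>0$. A single normal density has $B=0$, but each of its positive powers has two inflection points.

*Remark 3* Condition 1 implies that $u$ is log-concave, but log-concavity alone is not enough. On $(0,1)$ the function $u(x)=\exp(t^{-3}\sin tx)/(1+e^x)$ is log-concave for large $t$. The logarithm of the two-component mixture $u(x)(1+e^x)$ has about $t/\pi$ inflection points. Polyanskiy and Wu (2020) discuss similar effects for the modes of log-concave mixtures.

### 2.5 Normal mixtures and polynomials

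**Theorem 3** *Let $c\le0$. Let $f$ be a linear combination, with nonzero real weights, of $k$ distinct normal densities, $r$ of which have the largest variance. Then, on $J=\mathbb R$,*

$$I_c(f)+Z(f)\le4k-2r-2.$$

*For all $c\le0$ and $1\le r\le k$ there is such a mixture, with positive weights, for which $T_c\circ f$ has exactly $4k-2r-2$ inflection points. In particular, the maximal number of inflection points is $4k-4$ in general and $2k-2$ for equal variances.*

*Proof* Let $\sigma^2$ be the largest variance. Take $u(x)=e^{-x^2/(2\sigma^2)}$ and list the other $m=k-r$ components by decreasing variance. Then Conditions 1 and 2 hold with $n=0$. In each tail one component dominates all others at an exponential rate, so $s'\to-1/\sigma^2$ and $D_c<0$ for large $|x|$. This gives Condition 3, and the bound follows from Theorem 2.

For the second statement, start with the standard normal density $\varphi$ and add components one at a time. At each stage we keep a finite list of points at which $D_c$ alternates in sign and is negative at both ends.

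First add $\varphi(x-\mu)$ with $\mu$ large. We may assume that the last point $t$ of the list lies so far to the right that $f'(t)<0$. For large $\mu$ this inequality and the old signs persist, while $f'>0$ and $D_c<0$ at $\mu-1$. Thus $\tilde f$ is not concave on $[t,\mu-1]$, and $D_c$ is positive somewhere in this interval. We gain two sign changes. Do this $r-1$ times.

Next choose a new point $t$ such that $D_c<0$ on an interval that contains $t$ in its interior and ends at the first point of the list. Add $\varepsilon\,\varphi((x-t)/\varepsilon)$ with $\varepsilon$ small. The signs at fixed points other than $t$ persist. Near $t$, the function $f$ changes by $O(\varepsilon)$, its derivative stays bounded, and $f''$ changes by $\varepsilon^{-1}\varphi''((x-t)/\varepsilon)$. Hence $D_c$ has the signs $+,-,+$ at $t-2\varepsilon,\ t,\ t+2\varepsilon$, and we gain four sign changes. Do this $k-r$ times. □

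**Theorem 4** *Let $p$ be a nonconstant real polynomial and let $\kappa\ge1$. The number of real zeros of $\kappa p'^2-pp''$ that are not zeros of $p$ is at most the number of nonreal zeros of $p$. Both numbers include multiplicities.*

*Proof* Apply Theorem 2 with $J=\mathbb R$, $u=1$, $r=1$, $\theta_1=0$, $m=0$, $n=\deg p$ and $c=1-\kappa$. Condition 3 holds because $\kappa n^2>n(n-1)$. We obtain $I_c(p)\le n-Z(p)$. □

The case $\kappa=1$ is the theorem of Tyaglov (2011). For $\kappa>1$ the result appears to be new.

## 3 Starting Intervals

Call a partition *admissible* if $\tilde f''$ has at most one zero in each bounded closed interval of the partition, and $\tilde f$ is concave and strictly monotone on each unbounded one. Such a partition is a valid input for the algorithm of Botts et al (2013). On an unbounded domain that algorithm also needs $c>-1$. The counting rule bounds the size of the partition and gives a stopping rule for its construction.

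**Theorem 5** *Let $c\le0$.*

*(a) If $f>0$ on $\mathbb R$ is a linear combination of $k\ge2$ normal densities, there is an admissible partition with at most $4k-2$ intervals.*

*(b) Let $f>0$ satisfy the assumptions of Theorem 2. Let $b_0<\dots<b_l$ be points of $J$ at which $D_c$ is nonzero, and suppose that its values there have $N$ sign changes. Then at most $(B-N)/2$ of the intervals $[b_i,b_{i+1}]$ contain more than one zero of $\tilde f''$. If $N=B$, none does, and $\tilde f''$ has no zero outside $[b_0,b_l]$.*

*Proof* (a) By Theorem 3, $D_c$ has at most $4k-4$ zeros, and it is negative in both tails. Put one partition point between any two consecutive zeros. Add a point with $f'>0$ to the left of all zeros and a point with $f'<0$ to the right of them.

(b) The number of zeros of $D_c$ in $[b_i,b_{i+1}]$, counted with multiplicity, is odd if the signs at the ends differ and even otherwise. An interval with more than one zero therefore contains at least two zeros beyond those shown by the signs. Now apply (4). □

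*Remark 4* When $N\ge B-1$, finitely many evaluations of $D_c$ prove that all bounded intervals are valid. When $N$ is smaller, the rule only limits the number of intervals that can be invalid. It does not say which ones they are.

## 4 Examples

### 4.1 A contaminated normal distribution

Let $f$ be the mixture of $N(0,1)$ and $N(0,100)$ with weights $0.9$ and $0.1$, and let $c=-1/2$. Write $\omega(x)$ for the share of the first component in $f(x)$, and put $\lambda=0.01+0.99\,\omega$. Then

$$D_c(x)=-\lambda+x^2\big(0.99^2\,\omega(1-\omega)-\lambda^2/2\big).$$

We find $D_c(0)<0$, $D_c(\pm4)\approx0.43$ and $D_c(\pm6)\approx-0.012$. These values show $B=4$ sign changes. By Theorem 5(b), the partition $\{-\infty,-6,-4,0,4,6,\infty\}$ is admissible.

### 4.2 Gram–Charlier densities

Let $f(x)=P(x)e^{-x^2/2}$, where $P\ge0$ has degree $n$. For $c<0$, equation (1) is a polynomial equation of degree $2n+2$. Theorem 2 shows that the number of inflection points is at most the number of nonreal zeros of $P$. The usual expansion with skewness and kurtosis terms has $n=4$. It thus has at most four inflection points, although they solve an equation of degree ten.

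For $P(x)=1+(1-ax)^2$ with $a\ne0$ we have $B=2$ and $D_c(1/a)=2a^2-1+c/a^2$. For $c=-1/2$ and $|a|\ge1$ this value is positive, while $D_c<0$ in both tails. There is then exactly one inflection point on each side of $1/a$.

### 4.3 Gamma mixtures and posterior densities

Consider a mixture of $k$ gamma densities with arbitrary rates, whose shapes $2\le a_1\le\dots\le a_k$ differ by integers. Take $u(x)=x^{a_1-1}$ and $\psi_j(x)=x^{a_{j+1}-a_1}$. Theorem 2 gives at most $4k-4$ inflection points. For equal shapes we can take $r=k$ and $m=0$, which gives $2k-2$.

Finally, let a parameter $x\in J$ have as its prior a mixture of $k$ normal densities, truncated to $J$. Suppose that the likelihood is proportional to one of

$$x^ye^{-tx},\qquad x^y(1-x)^{t-y},\qquad e^{\beta x}/\Gamma(x)^t,$$

where $t$ is the sample size and $y$ is an observed count. These arise for a Poisson mean, a binomial probability, and the shape of a gamma distribution with known scale. By Table 1 and the closure of Condition 1 under products, the posterior density has the form (2). For every $c\le0$ its transformation has at most $4k-4$ inflection points, whatever the data and the sample size. In the third case equation (1) involves the digamma and trigamma functions, so expanding it would not lead to a classical rule of signs.

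## 5 Conclusions

For $c\le0$ and densities of the form (2) that satisfy Conditions 1–3, the number of inflection points of $T_c\circ f$ can be bounded by counting components and polynomial degrees. The bound is linear, it allows negative weights, and for normal mixtures it is exact. It rests on one property of totally nonnegative matrices: they can create a new interval of convexity only by removing sign changes. The same property yields the Hawaii conjecture and its extension to $\kappa\ge1$.

Our argument does not cover $c>0$, mixtures of Student $t$ densities, or gamma mixtures with arbitrary real shapes. It would also be useful to have a local form of the rule, comparable to the Budan–Fourier theorem, that can certify a single interval when the global bound is not attained.

## References

Beckenbach EF (1937) Generalized convex functions. Bull Amer Math Soc 43:363–371

Block HW, Li Y, Savits TH (2005) Mixtures of normal distributions: modality and failure rate. Statistics and Probability Letters 74:253–264

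Botts C, Hörmann W, Leydold J (2013) Transformed density rejection with inflection points. Statistics and Computing 23:251–260

Carnicer JM, Goodman TNT, Peña JM (1995) A generalization of the variation diminishing property. Advances in Computational Mathematics 3:375–394

Craven T, Csordas G, Smith W (1987) The zeros of derivatives of entire functions and the Pólya–Wiman conjecture. Annals of Mathematics 125:405–431

Evans M, Swartz T (1998) Random variable generation using concavity properties of transformed densities. Journal of Computational and Graphical Statistics 7:514–528

Gilks WR, Wild P (1992) Adaptive rejection sampling for Gibbs sampling. Applied Statistics 41:337–348

Goodman TNT, Micchelli CA (1988) Corner cutting algorithms for the Bézier representation of free form curves. Linear Algebra and its Applications 99:225–252

Gupta RC, Warren R (2001) Determination of change points of non-monotonic failure rates. Communications in Statistics, Theory and Methods 30:1903–1920

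Hörmann W (1995) A rejection technique for sampling from T-concave distributions. ACM Trans Math Software 21:182–193

Kalai AT, Moitra A, Valiant G (2010) Efficiently learning mixtures of two Gaussians. In: Proceedings of the 42nd ACM Symposium on Theory of Computing, pp 553–562

Karlin S (1968) Total Positivity. Stanford University Press, Stanford

Loewner C (1955) On totally positive matrices. Mathematische Zeitschrift 63:338–340

Polyanskiy Y, Wu Y (2020) Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244

Prékopa A (1973) On logarithmic concave measures and functions. Acta Sci Math (Szeged) 34:335–343

Robert CP, Stoehr J (2024) Simulating signed mixtures. arXiv:2401.16828

Schoenberg IJ (1930) Über variationsvermindernde lineare Transformationen. Mathematische Zeitschrift 32:321–328

Silverman BW (1981) Using kernel density estimates to investigate multimodality. Journal of the Royal Statistical Society B 43:97–99

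Sturm C (1836) Mémoire sur une classe d'équations à différences partielles. J Math Pures Appl 1:373–444

Tyaglov M (2011) On the number of real critical points of logarithmic derivatives and the Hawaii conjecture. Journal d'Analyse Mathématique 114:1–62

Tyaglov M, Atia MJ (2021) On the number of non-real zeroes of a homogeneous differential polynomial and a generalisation of the Laguerre inequalities. J Math Anal Appl 494:124652

Whitney AM (1952) A reduction theorem for totally positive matrices. Journal d'Analyse Mathématique 2:88–92
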